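\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\1{\mathbf{1}}
\def\Ec{\mathcal{E}}\def\Fc{\mathcal{F}}\def\Pc{\mathcal{P}}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Supermartingale Lowther's Theorem:\\ the least-drift diffusion with full-marginals constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Lowther's existence and uniqueness theorem for diffusions with given marginals from martingales to supermartingales. Let $(\mu_t)_{t\in[0,1]}$ be a $W_1$-continuous family of probability measures on $\R$ that increases in convex-decreasing order. Exactly one almost continuous strong Markov process has these marginals and least drift, and it is a supermartingale. No density or dispersion assumption is needed. Existence and uniqueness persist without any order, provided the centred marginals are those of some quasimartingale. The process is the finite-dimensional limit of Markovian iterations of totally positive one-period optimal couplings, along any partitions with vanishing mesh. When the marginals can be fitted with an integrable drift rate, it minimizes all convex costs of that rate at once. We compute it for uniform, Gaussian and log-normal marginals.
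\end{abstract}

\tableofcontents

\section{Introduction}

On the real line, Brenier's theorem singles out the quantile coupling of two measures as the optimizer for a whole class of costs. Under a martingale constraint this role is played by the curtain couplings of Beiglb\"ock and Juillet \cite{BJ}, and under a supermartingale constraint by the couplings of Nutz and Stebegg \cite{NS}.

When a marginal $\mu_t$ is prescribed at every time, one can compose such couplings along a partition and let the mesh vanish. This was done by Henry-Labord\`ere et al.\ \cite{HLTT} and Juillet \cite{Ju} for families increasing in convex order (peacocks). Bayraktar et al.\ \cite{BDN} did it for families increasing in convex-decreasing order (PCOCDs). Their limit is a jump process with two phases: it is a martingale above a curve and follows the quantiles below it. Their theorem requires smooth densities, a dispersion assumption and a single phase transition curve. This leaves the question of a canonical supermartingale for a general PCOCD.

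For martingales a canonical process is known. Kellerer \cite{Ke} proved that every peacock is fitted by a Markov martingale. Lowther \cite{L1,L2,L3} proved that every weakly continuous peacock is fitted by \emph{exactly one} martingale that is strong Markov and almost continuous. This is Dupire's local volatility model \cite{Du} without regularity assumptions; see also Beiglb\"ock et al.\ \cite{BPS}.

Kellerer's theorem also covers supermartingales, but Lowther's statement is false for them. For $c\in[0,1]$, let $Y_0$ be uniform on $[0,1]$ and
$$dY_t=c(1-2Y_t)\,dt+\sqrt{2cY_t(1-Y_t)}\,dW_t .$$
The processes $Y_t-t$ are continuous strong Markov supermartingales, and their marginals do not depend on $c$. We therefore need a principle that selects the drift, and a uniqueness theorem that allows for a drift.

We provide both. The selected drift is the one that is spread most evenly over the paths. In financial terms, it leaves the smallest expected gain to an investor who cannot sell short and whose average position is fixed. For $W_1$-continuous marginals we prove the following.

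\begin{itemize}
\item If $\mu$ is a PCOCD, or more generally if its centred marginals are those of a quasimartingale, there is exactly one almost continuous strong Markov process with marginals $\mu$ and least drift. It is a supermartingale whenever $\mu$ is a PCOCD. All Markovian iterations of totally positive one-period optimizers converge to it (Theorem \ref{thm:main}).
\item If some process with marginals $\mu$ has an integrable drift rate, then so does ours, and its rate is the smallest in convex order at almost every time (Theorem \ref{thm:opt}).
\item For marginals with densities, interval supports and some time regularity, the process solves an explicit SDE (Theorem \ref{thm:sde}). It has a diffusive phase and a quantile phase, with no restriction on the number of transitions.
\item More generally, the marginals and any compatible integrable drift that is non-increasing in space determine exactly one almost continuous strong Markov process (Theorem \ref{thm:drift}).
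\end{itemize}

Our cost is a cost on the drift, whereas that of \cite{BDN} is a cost on the increments, so the optimizers differ. Uniqueness cannot hold among all processes, since for a peacock every martingale has least drift. It fails even among continuous Markov processes \cite{BLPS}.

The optimal one-period drift is known. It is the weak monotone rearrangement studied in \cite{GRSST,ACJ,BBP}; see also Gozlan and Juillet \cite{GJ}. Our existence proof adapts Kellerer's Lipschitz kernels and the path arguments of \cite{L3}. The main new step is uniqueness. Lowther's proof uses that conditional expectations of convex functions are convex in space and monotone in time, and a drift destroys both properties. We work instead with ranks, as Boubel and Juillet \cite{BoJ} do for the Markov-quantile process. We test an arbitrary diffusion against an implicit backward scheme that depends only on the data. The error is controlled by two energy inequalities and by total positivity in the sense of Karlin and McGregor \cite{KM}. A related implicit step was used for calibration by Andreasen and Huge \cite{AH}. For zero drift our argument is a short proof of Lowther's uniqueness theorem, which we do not use.

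Section \ref{sec:problem} sets up the problem, Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} treats the three examples of \cite{BDN}. The appendices deal with total positivity and path properties.

\section{The least-drift transport problem}\label{sec:problem}

\subsection{Discrete-time problem}

All marginals are probability measures on $\R$ with finite first moment. Let $F_t$ and $Q_t$ be the distribution and quantile functions of $\mu_t$, and put
$$L_t(u):=\int_0^uQ_t(v)\,dv,\qquad m_t:=L_t(1).$$
Then $W_1(\mu_s,\mu_t)=\|Q_t-Q_s\|_1$, and $\mu_s$ precedes $\mu_t$ in convex-decreasing order if and only if $L_t\le L_s$. We write $\conc h$ and $\conv h$ for the least concave majorant and the greatest convex minorant of $h$ on $[0,1]$.

The \emph{rank} of $X_t\sim\mu_t$ is
$$U_t:=\mu_t((-\infty,X_t))+\xi_t\,\mu_t(\{X_t\}),$$
where the $\xi_t$ are independent uniform variables, independent of $X$. Thus $U_t$ is uniform and $X_t=Q_t(U_t)$. If $X$ is a Markov chain, so is $U$.

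\begin{Definition}
A pair $(U,V)$ of uniform variables is \emph{totally positive} (TP) if
$$\det\big(\P[U\in I_k,\ V\in J_l]\big)_{k,l=1,2}\ge0$$
for all intervals $I_1<I_2$ and $J_1<J_2$. A coupling $(X_s,X_t)$ is TP if $(U_s,U_t)$ is.
\end{Definition}

Only minors of order two are involved. For an adapted process, $s<t$ and $u\in[0,1]$, set
\begin{align*}
D_{s,t}(u)&:=\E[X_t-X_s;\ U_s\le u],\\
\widehat D_{s,t}(u)&:=\sup\big\{\E[H(X_t-X_s)]:\ H\text{ is $\Fc_s$-measurable},\ 0\le H\le1,\ \E[H]=u\big\}.
\end{align*}
The function $\widehat D_{s,t}$ is concave, and $\E[X_t;U_s\le u]\ge L_t(u)$. Hence
\begin{equation}\label{eq:lower}
L_t-L_s\le D_{s,t}\le\widehat D_{s,t},\qquad\beta_{s,t}:=\conc(L_t-L_s)\le\widehat D_{s,t}.
\end{equation}

Call a continuous concave function $\beta$ on $[0,1]$ \emph{admissible} for $(s,t)$ if $L_s+\beta$ is convex and $\beta\ge L_t-L_s$, with equality at $0$ and $1$. The next lemma is proved in Appendix \ref{app:TP}.

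\begin{Lemma}\label{lem:one}
The function $\beta_{s,t}$ is admissible. For every admissible $\beta$ there is a TP coupling of $\mu_s$ and $\mu_t$ with $D_{s,t}=\beta$. Under any such coupling, $\E[h(X_t)|X_s]$ is a $1$-Lipschitz function of $X_s$ whenever $h$ is $1$-Lipschitz.
\end{Lemma}

\subsection{Continuous-time problem}

The following assumption is in force throughout. It makes $(\mu_t)$ uniformly integrable.

\begin{Assumption}\label{ass:cont}
The map $[0,1]\ni t\mapsto\mu_t$ is continuous for $W_1$.
\end{Assumption}

Let $X$ be the canonical process on the space of c\`adl\`ag paths on $[0,1]$, with natural filtration $(\Fc_t)$. Let $\Pc_\infty(\mu)$ be the set of laws under which $X_t\sim\mu_t$ for all $t$.

\begin{Definition}[after Lowther \cite{L1,L3}]
A law is an \emph{almost continuous diffusion} (ACD) if the following hold.
\begin{itemize}
\item[\rm(i)] $X$ is continuous in probability.
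\item[\rm(ii)] $X$ is strong Markov: for each $t$ and bounded Borel $h$ there is a Borel $\tilde h$ such that $\E[h(X_t)|\Fc_\tau]=\tilde h(\tau,X_\tau)$ for all stopping times $\tau\le t$ of the usual augmentation.
\item[\rm(iii)] Independent copies do not cross without touching: for all $s<t$,
$$\P[X_s<X'_s,\ X_t>X'_t,\ X_r\ne X'_r\text{ for all }r\in(s,t)]=0.$$
\end{itemize}
\end{Definition}

Every continuous strong Markov process is an ACD. Given a partition $\pi=(t_i)$, a subscript $i$ refers to the time $t_i$ or to the step $(t_{i-1},t_i)$, as in $Q_i$ and $D_i$. Put
\begin{equation}\label{eq:primal}
\mathbf G^\P(u):=\sup_\pi\sum_i\widehat D_i(u),\qquad\mathbf P_\infty(\mu;u):=\inf_{\P\in\Pc_\infty(\mu)}\mathbf G^\P(u).
\end{equation}
Thus $\mathbf G^\P(u)$ is the supremum of $\E\int_0^1H\,dX$ over simple strategies with $0\le H\le1$ and $\E[H_t]=u$.

\begin{Definition}
A law $\P\in\Pc_\infty(\mu)$ has \emph{least drift} if $\mathbf G^\P(u)=\mathbf P_\infty(\mu;u)$ for all $u\in[0,1]$.
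\end{Definition}

This definition allows drifts that are singular in time. By \eqref{eq:lower}, $\mathbf G^\P\ge G_{0,1}$, where
$$G_{s,t}(u):=\sup\Big\{\sum_i\beta_{t_{i-1},t_i}(u):\ (t_i)\text{ is a partition of }[s,t]\Big\}.$$

\begin{Assumption}\label{ass:fin}
$G_{0,1}(1/2)<\infty$.
\end{Assumption}

Every PCOCD satisfies this, since then $\beta_{s,t}\le0$. So does every curve of finite $W_1$-length, since $\|\beta_{s,t}\|_\infty\le W_1(\mu_s,\mu_t)$. For concave $h$ with $h(0)=0$ we have
\begin{equation}\label{eq:gamma}
0\le h(u)-uh(1)\le\gamma(h):=2h(1/2)-h(1).
\end{equation}
The quantity $\E|\E[X_t-X_s|\Fc_s]-(m_t-m_s)|$ equals $2\max_u(\widehat D_{s,t}(u)-u\widehat D_{s,t}(1))$, so it lies between $\gamma(\widehat D_{s,t})$ and $2\gamma(\widehat D_{s,t})$. Therefore
\begin{equation}\label{eq:quasi}
(X_t-m_t)_t\text{ is a quasimartingale}\iff\mathbf G^\P(1/2)<\infty .
\end{equation}
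In view of Theorem \ref{thm:main}, Assumption \ref{ass:fin} says exactly that the centred marginals are those of some quasimartingale.

A \emph{gauge} is a family $(\Gamma_{s,t})_{s\le t}$ of finite concave functions on $[0,1]$ such that $\Gamma_{r,t}=\Gamma_{r,s}+\Gamma_{s,t}$, $\Gamma_{s,t}(0)=0$, $\Gamma_{s,t}(1)=m_t-m_s$, and $\|\Gamma_{s,t}\|_\infty\to0$ uniformly as $t-s\to0$.

\begin{Lemma}\label{lem:G}
Under Assumption \ref{ass:fin}, $G$ is a gauge. Moreover $\sum_i\beta_{t_{i-1},t_i}\to G_{s,t}$ pointwise as the mesh $|\pi|$ of a partition of $[s,t]$ tends to $0$.
\end{Lemma}
\begin{proof}
Since $\beta_{r,t}\le\beta_{r,s}+\beta_{s,t}$, the sums increase under refinement. Adding $k$ points to $\pi$ raises the sum by at most $3k\sup_{|r-r'|\le|\pi|}W_1(\mu_r,\mu_{r'})$. This gives the convergence, hence concavity and additivity. Finiteness follows from \eqref{eq:gamma}. Finally, $(s,t)$ is a step of a partition of $[0,1]$ with mesh $t-s$, for which
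$$0\le G_{s,t}-\beta_{s,t}\le G_{0,1}-\sum_i\beta_{t_{i-1},t_i}.$$
So $G_{s,t}(1/2)\to0$ uniformly as $t-s\to0$, and \eqref{eq:gamma} applies.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Limit points of the Markovian iteration}\label{sec:iter}

Fix a gauge $\Gamma$ and partitions $\pi_n$ of $[0,1]$ with $|\pi_n|\to0$. For each step of $\pi_n$ choose an admissible $\beta_i\le\Gamma_i$ and a TP coupling with $D_i=\beta_i$. Compose these couplings into a Markov chain and keep it constant on each $[t_{i-1},t_i)$. Let $\P^n$ be its law.

\begin{Proposition}\label{prop:exist}
Every subsequence of $(\P^n)$ has a further subsequence whose finite-dimensional distributions converge to those of an ACD in $\Pc_\infty(\mu)$ with $\widehat D_{s,t}\le\Gamma_{s,t}$ for all $s<t$. Its paths are continuous if every $\supp\mu_t$ is an interval.
\end{Proposition}

We first record the estimates used here and in the next subsection. For a pair $(U,V)$ of uniform variables, let
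$$M(u,v):=u\wedge v-\P[U\le u,V\le v]=\begin{cases}\P[U\le u,\ V>v],&u\le v,\\ \P[U>u,\ V\le v],&u\ge v.\end{cases}$$
Then $0\le M(u,v)\le M(u,u)\wedge M(v,v)$. For non-decreasing $g$ and $f$, with $g$ bounded and $f$ integrable, Hoeffding's identity gives
$$\Ec(g,f):=\int_0^1gf\,du-\E[g(U)f(V)]=\iint M(u,v)\,dg(u)\,df(v)\ge0 .$$
We write $\Ec(g):=\Ec(g,g)=\frac12\E[(g(V)-g(U))^2]$. By Fubini's theorem,
\begin{equation}\label{eq:diag}
\int M(u,u)\,df(u)=\tfrac12\E|f(V)-f(U)| .
\end{equation}
When $(U,V)=(U_s,U_t)$, we put
\begin{equation}\label{eq:Lambda}
\Lambda(u):=\int M(u,v)\,dQ_t(v)=(D_{s,t}+L_s-L_t)(u),\qquad\lambda:=\int_0^1\Lambda(u)\,du .
\end{equation}

\begin{Lemma}\label{lem:E}
Let $f,g$ be bounded and non-decreasing, and let $(U,V)=(U_s,U_t)$.
\begin{itemize}
\item[\rm(i)] $\Ec(g,f)\le2\sqrt{\Ec(g)\Ec(f)}$.
\item[\rm(ii)] $\int M(u,u)\,dQ_r(u)\le\E|X_t-X_s|$ for $r\in\{s,t\}$. In particular $\lambda\le\E|X_t-X_s|$.
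\item[\rm(iii)] $\E|X_t-X_s|\le W_1(\mu_s,\mu_t)+2\sqrt{2R\lambda}+2\E(|X_t|-R)^+$ for all $R>0$.
\end{itemize}
If the pair is TP, the following also hold.
\begin{itemize}
\item[\rm(iv)] The function $\tilde g(v):=\E[g(U)|V=v]$ is non-decreasing, and $\Ec(g)\le\|g\|_2^2-\|\tilde g\|_2^2$.
\item[\rm(v)] $M(u,v)\le2|u-v|^{-2}M(u,u)\int_0^1M(w,v)\,dw$ for $u\ne v$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Since $\Ec(f,g)\ge0$, we have
$$\Ec(g,f)\le\Ec(g,f)+\Ec(f,g)=\E[(g(V)-g(U))(f(V)-f(U))].$$
Apply the Cauchy--Schwarz inequality.

(ii) Use \eqref{eq:diag}, the triangle inequality and $W_1(\mu_s,\mu_t)\le\E|X_t-X_s|$.

(iii) The function $M(\cdot,v)$ is $1$-Lipschitz and vanishes at $0$ and $1$. So $M(v,v)^2\le\int M(u,v)du$, and $k(x):=M(F_t(x),F_t(x))$ satisfies $\int k^2dx\le\lambda$. Also $k\le F_t\wedge(1-F_t)$. Splitting at $|x|=R$ gives
$$\int M(v,v)\,dQ_t(v)=\int k\,dx\le\sqrt{2R\lambda}+\E(|X_t|-R)^+.$$
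Conclude by \eqref{eq:diag}.

(iv) Monotonicity follows from the definition of TP with $I_1\cup I_2=(0,1)$. Then $\|g\|_2^2-\|\tilde g\|_2^2=\Ec(g)+\Ec(g,\tilde g)\ge\Ec(g)$.

(v) Let $u<w<v$. Total positivity for $(0,u]<(u,w]$ and $(u,v]<(v,1)$ rearranges to
$$M(u,v)\,\P[U\le w,V>u]\le M(u,u)M(w,v).$$
The probability is at least $w-u$. Integrate over $w\in(u,v)$. For $v<u$, consider $(1-U,1-V)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Let $s<t$ belong to $\pi_n$. Let $H\in[0,1]$ depend on the ranks up to time $s$ and have mean $u$. Since each $\beta_i'$ is non-increasing, summing over the steps in $[s,t]$ gives
\begin{equation}\label{eq:H}
\E^{\P^n}[H(X_t-X_s)]=\sum_i\E^{\P^n}[H\beta_i'(U_{i-1})]\le\sum_i\beta_i(u)\le\Gamma_{s,t}(u).
\end{equation}
In particular $D_{s,t}\le\Gamma_{s,t}$. By \eqref{eq:Lambda} and Lemma \ref{lem:E}(iii), $\E^{\P^n}|X_t-X_s|\le\omega(t-s)$ for a modulus $\omega$ independent of $n$. Extract a subsequence that converges at rational times. By this bound, all its finite-dimensional distributions converge. The limit is $L^1$-continuous and has marginals $\mu$.

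By uniform integrability, \eqref{eq:H} passes to the limit when $H$ is a continuous function of finitely many coordinates. Approximating a general $H$ gives $\widehat D\le\Gamma$. By \eqref{eq:quasi}, $X-m$ is an $L^1$-continuous quasimartingale, so $X$ has a c\`adl\`ag version.

Let $h$ be bounded and $1$-Lipschitz. By Lemma \ref{lem:one}, $\E^{\P^n}[h(X_t)|\Fc_s]=h^n(X_s)$, with $h^n$ uniformly bounded and $1$-Lipschitz. By the Arzel\`a--Ascoli theorem the same relation holds in the limit, which is therefore Markov. Its two-time laws are TP by Lemma \ref{lem:closure}. Lemma \ref{lem:paths} gives the remaining assertions.
\end{proof}

\subsection{Characterization of the limiting process}

\begin{Theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:cont} and \ref{ass:fin} hold, as they do for every $W_1$-continuous PCOCD.
\begin{itemize}
\item[\rm(i)] There is exactly one ACD $\P^*\in\Pc_\infty(\mu)$ with least drift, and $\mathbf P_\infty(\mu;\cdot)=G_{0,1}$.
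\item[\rm(ii)] $\P^*$ is a supermartingale law if $\mu$ is a PCOCD, and a martingale law if $\mu$ is a peacock. Its paths are continuous if every $\supp\mu_t$ is an interval.
\item[\rm(iii)] For any partitions with $|\pi_n|\to0$ and any TP couplings with $D_i=\beta_{t_{i-1},t_i}$, the Markovian iterations $\P^n$ converge to $\P^*$ in finite-dimensional distributions.
\end{itemize}
\end{Theorem}

The proof rests on the following comparison result.

\begin{Proposition}\label{prop:compare}
Consider two laws in $\Pc_\infty(\mu)$ that are Markov, continuous in probability and have TP two-time laws. Fix $s<t$ and a sequence of partitions of $[s,t]$ with vanishing mesh. Suppose that admissible functions $\beta_i$ can be attached to the steps so that, under both laws, $\sum_i\int_0^1D_i\,du$ stays bounded above and
\begin{equation}\label{eq:same}
\sum_i\sup_{[\eta,1-\eta]}|D_i-\beta_i|\longrightarrow0\qquad\text{for every }\eta\in(0,1/2).
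\end{equation}
Then $(X_s,X_t)$ has the same distribution under both laws.
\end{Proposition}

The next lemma is one step of the backward scheme against which both laws will be tested. Put $O:=(\eta,1-\eta)$. All integrals in the lemma are over $O$.

\begin{Lemma}\label{lem:step}
Let $Q,Z$ be bounded and non-decreasing on $O$, and let $a$ satisfy $a'=Z-Q$ and $\inf_Oa>0$. Let $f:O\to[0,1]$ satisfy $df=\phi\,dQ$ with $0\le\phi\le1$. There is $\kappa\in H^1_0(O)$ with $0\le\kappa\le1$ such that $\tilde f:=f+(a\kappa)'$ takes values in $[0,1]$, $d\tilde f=\kappa\,dZ$, and
\begin{equation}\label{eq:dissip}
2\int a\,(\kappa')^2du+\int(\kappa-\phi)^2dQ=\int\phi^2dQ-\int\kappa^2dZ .
\end{equation}
\end{Lemma}
\begin{proof}
Let $\kappa$ minimize the coercive, strictly convex functional
$$\int a^2(\kappa')^2du+\int a(\kappa-\phi)^2dQ$$
on $H^1_0(O)$. Truncation to $[0,1]$ does not increase it, so $0\le\kappa\le1$. For $\psi\in H^1_0(O)$, the Euler equation with test function $\psi/a$ reads
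\begin{equation}\label{eq:Euler}
\int(a\kappa'\psi'-a'\kappa'\psi)\,du+\int(\kappa-\phi)\psi\,dQ=0 .
\end{equation}
Since $a''=dZ-dQ$, it follows that
$$\int(a\kappa)'\psi'du=\int a'(\kappa\psi)'du-\int(\kappa-\phi)\psi\,dQ=\int\psi\,(\phi\,dQ-\kappa\,dZ).$$
Hence $d\tilde f=\kappa\,dZ$. The function $a\kappa$ is non-negative and vanishes at both ends of $O$. So $\tilde f\ge f$ at the left end and $\tilde f\le f$ at the right end. As $\tilde f$ is non-decreasing, its values lie in $[0,1]$. For \eqref{eq:dissip}, take $\psi=\kappa$ in \eqref{eq:Euler} and use $-2\int a'\kappa'\kappa\,du=\int\kappa^2(dZ-dQ)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Fix $x\in\R$ and a non-decreasing $1$-Lipschitz function $h:\R\to[0,1]$. It suffices to show that $\E[h(X_t);X_s>x]$ is the same under both laws. Fix $\eta$ and one of the partitions, $s=t_0<\dots<t_n=t$. Choose numbers $\zeta_i$ strictly larger than $\sup_O|D_i-\beta_i|$ under both laws, in such a way that $\sum_i\zeta_i\to0$ along the sequence.

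\emph{Step 1: the backward scheme.} Put
$$Z_i:=Q_{i-1}+\beta_i',\qquad a_i:=\beta_i+L_{i-1}-L_i+\zeta_i .$$
Admissibility gives $0\le dZ_i\le dQ_{i-1}$. By \eqref{eq:Lambda}, $\inf_Oa_i>0$ and, under both laws,
\begin{equation}\label{eq:a}
\Lambda_i\le a_i\le\Lambda_i+2\zeta_i\quad\text{on }O.
\end{equation}
Start from $f_n:=h\circ Q_n$. Then $df_n=\phi_n\,dQ_n$ with $0\le\phi_n\le1$ and $\int_O\phi_n^2dQ_n\le1$. Given $f_i$, apply Lemma \ref{lem:step} with $(Q_i,Z_i,a_i)$ to obtain $\kappa_i$ and $f_{i-1}:=f_i+(a_i\kappa_i)'$. Then $df_{i-1}=\phi_{i-1}dQ_{i-1}$, where
$$\phi_{i-1}:=\kappa_i\,\frac{dZ_i}{dQ_{i-1}}\in[0,1],\qquad\int_O\phi_{i-1}^2dQ_{i-1}\le\int_O\kappa_i^2dZ_i .$$
Let $d_i$ denote the left side of \eqref{eq:dissip} at step $i$. Telescoping gives $\sum_id_i\le1$. Extend $\kappa_i$ and $\phi_i$ by zero outside $O$. These objects are the same for both laws.

\emph{Step 2: the forward densities.} From now on we work under one of the laws. Let $g_i(u):=\P[X_s>x\,|\,U_i=u]$, so that $g_0=\1_{(F_s(x),1)}$. The Markov property gives $g_i(U_i)=\E[g_{i-1}(U_{i-1})|U_i]$. By Lemma \ref{lem:E}(iv), each $g_i$ is non-decreasing, and the numbers $e_i:=\Ec_i(g_{i-1})$ satisfy $\sum_ie_i\le1$. Put
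$$j_i(v):=\int_0^v(g_i-g_{i-1})\,du=\int M_i(u,v)\,dg_{i-1}(u)\ge0 .$$
By telescoping, $\sum_ij_i(\eta)\le\eta$ and $\sum_ij_i(1-\eta)\le\eta$.

We have $g_if_i-g_{i-1}f_{i-1}=-g_{i-1}(a_i\kappa_i)'+f_ij_i'$. Integrate by parts on $O$ and sum over $i$. The boundary terms contribute at most $\eta$ in absolute value. Since $\E[h(X_t);X_s>x]=\int_0^1g_nf_n\,du$, we obtain
\begin{equation}\label{eq:pair}
\Big|\E[h(X_t);X_s>x]-\int_Og_0f_0\,du\Big|\le3\eta+\sum_i|R_i|,
\end{equation}
where $R_i:=\int a_i\kappa_i\,dg_{i-1}-\int j_i\phi_i\,dQ_i$.

\emph{Step 3: the error in one step.} Drop the index $i$ and write $g=g_{i-1}$. Put $\varepsilon:=\max_i\E|X_{t_i}-X_{t_{i-1}}|$. By \eqref{eq:Lambda},
\begin{align*}
R={}&\int(a-\Lambda)\kappa\,dg+\iint M(u,v)\,(\kappa-\phi)(v)\,dg(u)\,dQ(v)\\
&+\iint M(u,v)\,(\kappa(u)-\kappa(v))\,dg(u)\,dQ(v).
\end{align*}
We bound the absolute value of each term. The first is at most $2\zeta$ by \eqref{eq:a}.

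For the second, let $\psi:=|\kappa-\phi|$ and $d\Psi:=\psi\,dQ$. We have
$$2M(u,v)\psi(u)\psi(v)\le M(v,v)\psi(u)^2+M(u,u)\psi(v)^2,$$
so Lemma \ref{lem:E}(ii) gives $\Ec(\Psi)\le\varepsilon d$. By Lemma \ref{lem:E}(i), the second term is at most $\Ec(g,\Psi)\le2\sqrt{\varepsilon de}$.

For the third, fix $\delta\in(0,\eta/2)$. By Lemma \ref{lem:E}(v) and \eqref{eq:diag}, the region $|u-v|>\delta$ contributes at most
$$2\delta^{-2}\lambda\int M(u,u)\,dg(u)\le2\delta^{-2}\lambda\sqrt e .$$
The region $|u-v|\le\delta$ contributes at most $\int_O|\kappa'(p)|N(p)\,dp$. Here $N(p)$ is the integral of $M\,dg\,dQ$ over the pairs $(u,v)$ with $|u-v|\le\delta$ that have $p$ strictly between them.

Let $w(p):=Q(p+\delta)-Q(p-\delta)$, and let $S_p$ be the event that $p$ lies between $U$ and $V$. The formula for $M$ shows that, for almost every $p\in O$,
$$\Lambda(p)=\E\big[|Q(V)-Q(p)|;\,S_p\big],$$
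$$N(p)\le\E\big[|g(V)-g(U)|\,\big(|Q(V)-Q(p)|\wedge w(p)\big);\,S_p\big].$$
By the Cauchy--Schwarz inequality and \eqref{eq:a}, $N(p)^2\le2e\,w(p)\,a(p)$. Also $\int_Ow\,dp\le2\delta C_\eta$, where
$$C_\eta:=\sup_r\big(Q_r(1-\eta/2)-Q_r(\eta/2)\big)<\infty .$$
So this region contributes at most
$$\Big(\int_Oa\,(\kappa')^2dp\Big)^{1/2}\Big(\int_O\frac{N^2}{a}\,dp\Big)^{1/2}\le\sqrt{2C_\eta\delta\,de}.$$

\emph{Step 4: summation.} By hypothesis and \eqref{eq:Lambda}, $\sum_i\lambda_i\le C$ along the sequence. Since $\lambda_i\le\varepsilon$, we have $\sum_i\lambda_i^2\le C\varepsilon$. Using $\sum_id_i\le1$ and $\sum_ie_i\le1$, we get
$$\sum_i|R_i|\le2\sum_i\zeta_i+2\sqrt\varepsilon+2\delta^{-2}\sqrt{C\varepsilon}+\sqrt{2C_\eta\delta}.$$
Continuity in probability and uniform integrability give $\varepsilon\to0$. As $\delta$ is arbitrary, $\sum_i|R_i|\to0$. The number $\int_Og_0f_0\,du$ is the same for both laws. By \eqref{eq:pair} the two expectations differ by at most $6\eta$, and $\eta$ is arbitrary.
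\end{proof}

It remains to show that optimality forces \eqref{eq:same}.

\begin{Lemma}\label{lem:rigid}
Suppose that Assumption \ref{ass:fin} holds and that $\P\in\Pc_\infty(\mu)$ has $\mathbf G^\P=G_{0,1}$. Then along any partitions of $[s,t]$ with vanishing mesh, \eqref{eq:same} holds with $\beta_i=\beta_{t_{i-1},t_i}$, and $\sum_i\int_0^1D_i\,du$ is bounded above.
\end{Lemma}
\begin{proof}
Extend the partitions to partitions of $[0,1]$ with vanishing mesh. We have $\sum_i\gamma(\widehat D_i)\le\gamma(G_{0,1})$, which gives the last assertion by \eqref{eq:gamma}. By \eqref{eq:lower} and Lemma \ref{lem:G}, the functions $\widehat D_i-\beta_i$ are non-negative and their sum tends to $0$ pointwise. Put
$$\epsilon_i:=\sup_{[\eta/2,1-\eta/2]}(\widehat D_i-\beta_i).$$
By concavity and \eqref{eq:gamma}, $\widehat D_i-\beta_i$ is Lipschitz on this interval with constant $4\gamma(\widehat D_i)/\eta$. Evaluating on a fine finite grid shows that $\sum_i\epsilon_i\to0$. We claim that $|D_i-\beta_i|\le2\epsilon_i$ on $[\eta,1-\eta]$.

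Drop the index and fix $u\in[\eta,1-\eta]$. Clearly $D(u)\le\beta(u)+\epsilon$. Let $u_1\le u\le u_2$ be the nearest points at which $\beta$ touches the increment of $L$. Let $\ell$ be an affine majorant of $\beta$ that equals $\beta$ on $[u_1,u_2]$. By \eqref{eq:lower}, $D(u_k)\ge\ell(u_k)$ for $k=1,2$.

The concave function $\widehat D-\ell$ is non-negative at $u$ and at most $\epsilon$ on $[\eta/2,1-\eta/2]$. It is therefore at most $2\epsilon$ on $[0,1]$. In the definition of $\widehat D$, take for $H$ the conditional probability that the initial rank lies in $(0,u_1]\cup(u,u_2]$. This gives
$$D(u_1)+D(u_2)-D(u)\le\widehat D(u_1+u_2-u)\le\ell(u_1)+\ell(u_2)-\ell(u)+2\epsilon .$$
Hence $D(u)\ge\ell(u)-2\epsilon=\beta(u)-2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:exist} with $\Gamma=G$ and $\beta_i=\beta_{t_{i-1},t_i}$. Every limit point $\P$ is an ACD with $\widehat D\le G$, so $\mathbf G^\P\le G_{0,1}$. The reverse inequality holds for every law. This proves existence and the formula for the value.

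Every ACD has TP two-time laws by Lemma \ref{lem:KM}. By Lemma \ref{lem:rigid} and Proposition \ref{prop:compare}, two ACDs with least drift have the same two-time laws. Being Markov, they coincide. All limit points of $(\P^n)$ are thus equal, which proves (iii).

For a PCOCD we have $\widehat D\le G\le0$, which is the supermartingale property. For a peacock the mean is also constant. Path continuity is part of Proposition \ref{prop:exist}.
\end{proof}

\begin{Remark}
For a peacock, $\P^*$ is Lowther's martingale. At the other extreme, suppose that $Q_t-Q_s$ is non-increasing for all $s<t$. Then $\Lambda=0$ at each step of the iteration and $Q_t$ is a function of $Q_s$. So $\P^*$ is the law of the quantile process $(Q_t(U))_t$.
\end{Remark}

\subsection{Diffusions with a prescribed drift}

Let $b:[0,1]\times\R\to\R$ be Borel with $\int_0^1\!\int|b(r,x)|\,\mu_r(dx)\,dr<\infty$. We say that a law \emph{has drift $b$} if $X_t-\int_0^tb(r,X_r)\,dr$ is a martingale. Put
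$$B_r(u):=\int_0^ub(r,Q_r(v))\,dv .$$
Concavity of $B_r$ means that $b(r,\cdot)$ is non-increasing outside a $\mu_r$-null set.

\begin{Theorem}\label{thm:drift}
Suppose that Assumption \ref{ass:cont} holds and that $B_r$ is concave for almost every $r$. There is an ACD in $\Pc_\infty(\mu)$ with drift $b$ if and only if, for all $s<t$,
\begin{equation}\label{eq:compat}
L_t-L_s\le\Gamma_{s,t}:=\int_s^tB_r\,dr,\qquad\text{with equality at }u=1 .
\end{equation}
This ACD is unique.
\end{Theorem}
\begin{proof}
Fix $\epsilon>0$. Choose a bounded Lipschitz $b^\epsilon$ within $\epsilon$ of $b$ in $L^1(\mu_r(dx)dr)$. For a partition, put $c_i(u):=\int_{t_{i-1}}^{t_i}b^\epsilon(r,Q_{i-1}(u))\,dr$. By Assumption \ref{ass:cont},
\begin{equation}\label{eq:c}
\limsup_{|\pi|\to0}\sum_i\|\Gamma_i'-c_i\|_1\le\epsilon .
\end{equation}
Under an ACD with drift $b$, we may replace $b(r,X_r)$ by $b^\epsilon(r,X_{t_{i-1}})$ on each step at a total $L^1$-cost of at most $\epsilon+o(1)$. So $\sum_i\sup_u|D_i(u)-\int_0^uc_i|\le\epsilon+o(1)$. As $\epsilon$ is arbitrary,
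\begin{equation}\label{eq:DG}
\sum_i\|D_i-\Gamma_i\|_\infty\longrightarrow0 .
\end{equation}
Together with \eqref{eq:lower}, this shows that \eqref{eq:compat} is necessary.

Now assume \eqref{eq:compat}, so that $\Gamma$ is a gauge. Put $\beta_i:=\conv(L_{i-1}+\Gamma_i)-L_{i-1}$. Since $L_i$ is convex, $L_i-L_{i-1}\le\beta_i\le\Gamma_i$. Lemma \ref{lem:hull}, with $f=-\Gamma_i$ and $g=L_{i-1}$, shows that $\beta_i$ is concave. So $\beta_i$ is admissible.

The isotonic regression $k\mapsto(\conv\int_0^\cdot k)'$ preserves order and integrals, hence is an $L^1$-contraction (see \cite{RWD}). For small mesh it fixes the non-decreasing function $Q_{i-1}+c_i$. Therefore
\begin{equation}\label{eq:iso}
\|\beta_i'-c_i\|_1\le\|\Gamma_i'-c_i\|_1 .
\end{equation}
By \eqref{eq:c}, \eqref{eq:DG} and \eqref{eq:iso}, Proposition \ref{prop:compare} applies to any two ACDs with drift $b$. This proves uniqueness.

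For existence, build $\P^n$ from these $\beta_i$ as in Section \ref{sec:iter}. Let $H$ be a continuous function of finitely many coordinates up to time $s$, with $|H|\le1$. By \eqref{eq:c} and \eqref{eq:iso},
$$\limsup_n\Big|\E^{\P^n}\Big[H\Big(X_t-X_s-\int_s^tb^\epsilon(r,X_r)\,dr\Big)\Big]\Big|\le\epsilon .$$
Pass to a limit point given by Proposition \ref{prop:exist}, and then let $\epsilon\to0$.
\end{proof}

\subsection{Optimality and the least-drift SDE}

Let $\mathcal A(\mu)$ be the class of c\`adl\`ag adapted processes $Y$, on arbitrary filtered spaces, with marginals $\mu$ and an integrable drift rate. The latter means that $Y_t-\int_0^t\alpha_r\,dr$ is a martingale for a progressive $\alpha$ with $\E\int_0^1|\alpha_r|\,dr<\infty$. The martingale part may jump.

\begin{Theorem}\label{thm:opt}
Suppose that Assumption \ref{ass:cont} holds and $\mathcal A(\mu)\ne\emptyset$. Then Assumption \ref{ass:fin} holds, and $\P^*$ has a drift $b$ with $B_r$ concave. For every $Y\in\mathcal A(\mu)$ and almost every $r$, $b(r,X_r)$ is smaller than $\alpha_r$ in convex order. Hence, for every convex $\theta:\R\to[0,\infty)$,
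$$\min_{Y\in\mathcal A(\mu)}\E\int_0^1\theta(\alpha_r)\,dr=\E^{\P^*}\!\int_0^1\theta(b(r,X_r))\,dr=\int_0^1\!\!\int_0^1\theta(B_r'(u))\,du\,dr .$$
If $\theta$ is strictly convex and the minimum is finite, $\P^*$ is the only ACD that attains it.
\end{Theorem}

\begin{Theorem}\label{thm:sde}
Suppose that $L_t=L_0+\int_0^t\dot L_r\,dr$ as a Bochner integral in $C[0,1]$, and that Assumption \ref{ass:cont} holds. Then Assumption \ref{ass:fin} holds, and $\P^*$ has the drift $b$ determined by $B_r=\conc\dot L_r$.

Suppose also that every $\supp\mu_t$ is an interval and that, for almost every $t$, $\mu_t$ has a density $\rho(t,\cdot)$ that is positive almost everywhere on this interval. Then $\P^*$ is a weak solution of
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad\sigma^2(t,x)=\frac{2\,(\conc\dot L_t-\dot L_t)(F_t(x))}{\rho(t,x)} .
\end{equation}
\end{Theorem}

Thus the volatility vanishes where $\dot L_t$ touches its concave majorant. On each interval where it does not, the process diffuses and its drift is constant in space. Both theorems use the following lemma.

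\begin{Lemma}\label{lem:density}
Let $\widehat B_r$ be continuous concave functions on $[0,1]$, measurable in $r$, with $\widehat B_r(0)=0$ and $\int_0^1\|\widehat B_r\|_\infty dr<\infty$. Suppose that $L_t-L_s\le\int_s^t\widehat B_r\,dr$ for all $s<t$, with equality at $1$. Then Assumption \ref{ass:fin} holds and $\P^*$ has a drift $b$ such that $G_{s,t}=\int_s^tB_r\,dr$. For almost every $r$, $B_r$ is concave and $B_r\le\widehat B_r$, with equality at $1$. Along some sequence $h\downarrow0$, we have $\beta_{r,r+h}(u)/h\to B_r(u)$ for almost every $r$ and all rational $u$.
\end{Lemma}
\begin{proof}
We have $u\int_s^t\widehat B_r(1)\,dr\le G_{s,t}(u)\le\int_s^t\widehat B_r(u)\,dr$. Differentiate in time for rational $u$ and extend by concavity. This gives concave functions $B_r$ with $G_{s,t}=\int_s^tB_r\,dr$ and $u\widehat B_r(1)\le B_r(u)\le\widehat B_r(u)$. They are continuous on $[0,1]$, and $\|B_r'\|_1\le3\|\widehat B_r\|_\infty$.

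Averaging over the shifts of a grid of step $h$, Lemma \ref{lem:G} gives
$$0\le\frac1h\int_0^{1-h}(G_{r,r+h}-\beta_{r,r+h})(u)\,dr\le\sup_{|\pi|\le h}\Big(G_{0,1}-\sum_i\beta_{t_{i-1},t_i}\Big)(u)\longrightarrow0 .$$
This proves the last assertion. By admissibility, $\beta_{r,r+h}$ is affine on every interval where $Q_r$ is constant. The same is then true of $B_r$. So $B_r'=b(r,Q_r)$ almost everywhere, for a Borel function $b$.

Theorem \ref{thm:drift} gives an ACD with drift $b$. As $B_r$ is concave, this ACD satisfies $\widehat D_{s,t}\le\int_s^tB_r\,dr=G_{s,t}$. It therefore equals $\P^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Given $Y\in\mathcal A(\mu)$, let $\widehat B_r(u)$ be the integral over $(1-u,1)$ of the quantile function of $\alpha_r$. For $Y$ we have $\widehat D_{s,t}\le\int_s^t\widehat B_r\,dr$, so Lemma \ref{lem:density} applies by \eqref{eq:lower}. The relation $B_r\le\widehat B_r$, with equality at $1$, is the asserted convex order.

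If $\theta$ is strictly convex and $Y$ attains a finite minimum, then $\alpha_r$ and $b(r,X_r)$ have the same law for almost every $r$. So $\widehat B_r=B_r$, and the law of $Y$ has least drift. Apply Theorem \ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sde}]
Apply Lemma \ref{lem:density} with $\widehat B_r=\conc\dot L_r$. The operator $\conc$ is positively homogeneous and continuous in the supremum norm. So $\beta_{r,r+h}/h\to\conc\dot L_r$ for almost every $r$, which identifies $B_r$.

Under the further assumptions $X$ is continuous. The put price $P_t(k):=\E(k-X_t)^+$ equals $\max_u(ku-L_t(u))$, and the maximum is attained at $F_t(k)$. So it is absolutely continuous in $t$, with derivative $-\dot L_t(F_t(k))$. Since $X$ is of class (D), Tanaka's formula and localization show that the local time $\ell^k$ satisfies
$$\E[\ell^k_t]=2\int_0^t(B_r-\dot L_r)(F_r(k))\,dr .$$
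Fix a continuous $\psi\ge0$ with compact support, and put
$$A_t:=\int_0^t\psi(X_r)\,d\langle X\rangle_r,\qquad\tilde A_t:=\int_0^t\psi(X_r)\sigma^2(r,X_r)\,dr .$$
By the occupation formula, $dA$ and $d\tilde A$ induce the same finite mean measure $\nu=\psi\sigma^2\rho\,dx\,dr$ on pairs $(r,X_r)$.

Fix $s$ and $x_0$. For $r\ge s$, let $g(r,\cdot)$ be a non-decreasing version of $\P[X_s>x_0|X_r=\cdot\,]$, which exists by Lemma \ref{lem:E}(iv). The measures $g(r,\cdot)\mu_r$ are weakly continuous in $r$. By Helly's theorem, $g$ is jointly continuous at $(r,x)$ whenever $\mu_r$ has no atoms and $x$ is a continuity point of $g(r,\cdot)$ interior to $\supp\mu_r$. This covers $\nu$-almost every point. The Markov property and dominated convergence now give
$$\E[A_t-A_s;X_s>x_0]=\sum_i\E\big[g(t_{i-1},X_{t_{i-1}})(A_{t_i}-A_{t_{i-1}})\big]\longrightarrow\int_{[s,t]\times\R}g\,d\nu .$$
The same holds for $\tilde A$. By the Markov property again, $A-\tilde A$ is a martingale. It is continuous and of finite variation, so it vanishes. Hence $d\langle X\rangle_t=\sigma^2(t,X_t)\,dt$, and \eqref{eq:sde} holds on an extension of the space.
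\end{proof}

\section{Examples}\label{sec:ex}

We apply Theorem \ref{thm:sde} to the three PCOCDs of \cite{BDN}. Let $\Phi$ be the standard normal distribution function, and write $z=\Phi^{-1}(u)$.

\subsection{Uniform marginals}

Let $\mu_t$ be uniform on $[-e^{2t},e^t]$. Then $\dot L_t(u)=-2e^{2t}u+\frac12(e^t+2e^{2t})u^2$ is convex, so its concave majorant is linear. We obtain
$$dX_t=\frac{e^t-2e^{2t}}2\,dt+\sqrt{\frac{1+2e^t}{1+e^t}\,(X_t+e^{2t})(e^t-X_t)}\;dW_t .$$
For the uniform laws on $[-t,1-t]$ in the introduction, $\dot L_t(u)=-u$, and the least-drift process is the one with $c=0$.

\subsection{Gaussian marginals}

Let $\mu_t$ be normal with mean $m_t$ and standard deviation $s_t$, both absolutely continuous in $t$, with $s_t>0$ for $t>0$. Then $\dot L_t(u)=\dot m_tu-\dot s_t\Phi'(z)$. This is convex if $\dot s_t\ge0$ and concave otherwise. Hence
$$dX_t=\Big(\dot m_t-\frac{(\dot s_t)^-}{s_t}(X_t-m_t)\Big)dt+\sqrt{2s_t(\dot s_t)^+}\,dW_t .$$
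The process diffuses while the variance grows and follows the quantiles while it shrinks. For the Bachelier marginals, $m_t=-t$ and $s_t=\sqrt t$, it is $W_t-t$.

\subsection{Log-normal marginals}

Let $\mu_t$ be the law of $e^{W_t-t}$. Then $L_t(u)=e^{-t/2}\Phi(z-\sqrt t)$ and $\|\dot L_t\|_\infty=O(t^{-1/2})$, so Theorem \ref{thm:sde} applies on all of $[0,1]$. We have $\partial_u\dot L_t(u)=v(t,Q_t(u))$, where
$$v(t,x):=\frac{x(\ln x-t)}{2t}$$
is the velocity of the quantiles. It decreases for $x<e^{t-1}$ and increases afterwards. So $\dot L_t$ is first concave and then convex.

The function $x\mapsto\int_x^\infty(v(t,y)-v(t,x))\,\mu_t(dy)$ has derivative $-(1-F_t)\,\partial_xv$. On $(0,e^{t-1}]$ it increases strictly from $\dot m_t<0$ to a positive value. Its unique zero $x^*(t)$ there is the phase transition point. With $y=\ln x^*(t)/\sqrt t$, it solves
$$\frac{e^{-t/2}}2\Big(\frac{\Phi'(y)}{\sqrt t}-1+\Phi(y)\Big)=v(t,x^*(t))\,\big(1-\Phi(y+\sqrt t)\big).$$
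The transition curve of \cite{BDN} solves the same equation with right side $0$. The concave majorant of $\dot L_t$ equals $\dot L_t$ up to $F_t(x^*(t))$ and is affine afterwards. Therefore
$$b(t,x)=v(t,x\wedge x^*(t)),\qquad\sigma^2(t,x)=\frac{2\cdot\1_{\{x>x^*(t)\}}}{\rho(t,x)}\int_{x^*(t)}^x\big(v(t,x^*(t))-v(t,\xi)\big)\rho(t,\xi)\,d\xi .$$
The least-drift supermartingale has no volatility below the curve, so it is not the geometric Brownian motion. By Theorem \ref{thm:opt}, its drift has a strictly smaller $L^2(dt\otimes d\P)$-norm.

\appendix
\section{Totally positive couplings}\label{app:TP}

The first lemma is a version on $[0,1]$ of a lemma of Beiglb\"ock et al.\ \cite{BHN}.

\begin{Lemma}\label{lem:hull}
If $f,g$ are continuous and convex on $[0,1]$, then $k:=g+\conc(f-g)$ is convex.
\end{Lemma}
\begin{proof}
We have $k\ge f$. On each component of $\{k>f\}$, $k-g$ is affine, so $k$ is convex there. At any other interior point, a supporting line of $f$ supports $k$. A continuous function with a local supporting line from below at every interior point is convex.
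\end{proof}

We identify a pair of uniform variables with the operator $Kf(U)=\E[f(V)|U]$. A TP operator preserves monotonicity, as one sees by taking $J_1\cup J_2=(0,1)$.

\begin{Lemma}\label{lem:closure}
Products of TP operators are TP. If $(U,V)$ is TP, so is the coupling $(Q_s(U),Q_t(V))$. Markov compositions and weak limits of TP couplings are TP.
\end{Lemma}
\begin{proof}
Let $\Pi_N$ average over the $N$ cells of length $1/N$. If $K$ and $K'$ are TP, so is $K\Pi_NK'$ by the Cauchy--Binet formula. Let $N\to\infty$ to obtain the first claim.

Let $\Pi^t$ average over each interval on which $Q_t$ is constant, and act as the identity elsewhere. Two independent pairs drawn from $\Pi^t$ can be discordant only inside one such interval. There, exchanging their second coordinates preserves the law. So $\Pi^t$ is TP. The ranks of $(Q_s(U),Q_t(V))$ have operator $\Pi^sK\Pi^t$, which proves the second claim.

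Markov composition multiplies the operators of the ranks. For a weak limit, pass to a subsequence along which the pairs of ranks converge. The limit pair is TP, since its marginals have no atoms. The quantile functions converge at their continuity points, so the second claim applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Admissibility of $\beta_{s,t}$ follows from Lemma \ref{lem:hull}. Let $\beta$ be admissible and put $Z:=Q_s+\beta'$. Both $Z$ and $Q_s-Z$ are non-decreasing, so $Z$ is a function of $Q_s$.

Let $z_j$ and $q_j$ be the averages of $Z$ and $Q_t$ over the $j$th cell of length $1/N$, each increased by $j/N^2$. Then $z_j<z_{j+1}$. Put $c_0=c_N=0$ and, for $0<j<N$,
$$c_j:=\frac{\sum_{l\le j}(z_l-q_l)}{z_{j+1}-z_j}\ge0 .$$
Define an $N\times N$ matrix by
$$(Tf)_j:=f_j-c_j(f_{j+1}-f_j)+c_{j-1}(f_j-f_{j-1}).$$
Then $Tz=q$ and $T\1=\1$. The matrix $T$ is symmetric, positive definite and tridiagonal, with non-positive off-diagonal entries. Gaussian elimination writes $T^{-1}$ as a product of non-negative bidiagonal matrices. So $T^{-1}$ is doubly stochastic and has non-negative minors. Acting on cell averages, it defines a TP operator. A weak limit point $K$ as $N\to\infty$ is TP and satisfies $KQ_t=Z$. By Lemma \ref{lem:closure}, $(Q_s(U),Q_t(V))$ is the required coupling.

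Finally, let $K$ be the operator of the ranks of any TP coupling with $D_{s,t}=\beta$, so that $KQ_t=Z$. If $h$ is $1$-Lipschitz, both functions $Q_t\pm h(Q_t)$ are non-decreasing. Hence so are $Z\pm K[h(Q_t)]$, and therefore so are $Q_s\pm K[h(Q_t)]$. This is the Lipschitz property.
\end{proof}

\section{Total positivity and almost continuity}

The first lemma is the reflection argument of Karlin and McGregor \cite{KM}. The second adapts arguments of Lowther \cite{L3}.

\begin{Lemma}\label{lem:KM}
The two-time laws of an ACD are TP.
\end{Lemma}
\begin{proof}
Fix $s<t$ and intervals $I_1<I_2$, $J_1<J_2$. By the strong Markov property and optional section, the c\`adl\`ag martingale $\P[U_t\in J_l|\Fc_r]$, $r\le t$, has the form $h_l(r,X_r)$. For an independent copy $X'$, the process
$$N_r:=h_1(r,X_r)h_2(r,X'_r)-h_2(r,X_r)h_1(r,X'_r)$$
is a bounded martingale. Let $E:=\{U_s\in I_1,\ U'_s\in I_2\}$ and $\tau:=\inf\{r\ge s:X_r\ge X'_r\}$. The determinant in question equals $\E[N_t;E]=\E[N_{\tau\wedge t};E]$. On $E\cap\{\tau\le t\}$, almost continuity gives $X_\tau=X'_\tau$, so $N_\tau=0$. On $\{\tau>t\}$ we have $X_t<X'_t$, so the second product in $N_t$ vanishes. The determinant is thus non-negative.
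\end{proof}

\begin{Lemma}\label{lem:paths}
Let $\P\in\Pc_\infty(\mu)$ be continuous in probability, with TP two-time laws and $\widehat D\le\Gamma$ for a gauge $\Gamma$. Suppose that, for all bounded $1$-Lipschitz $h$ and $s\le t$, we have $\E[h(X_t)|\Fc_s]=h_{s,t}(X_s)$ with $h_{s,t}$ $1$-Lipschitz. Then $\P$ is an ACD. Its paths are continuous if every $\supp\mu_t$ is an interval.
\end{Lemma}
\begin{proof}
\emph{Step 1: almost surely, $X_t$ and $X_{t-}$ lie in $\supp\mu_t$ for all $t$.} For rational $a<b$, let $S:=\{t:\mu_t((a,b))=0\}$. Choose a countable dense subset of $S$ containing all points that are isolated in $S$ from one side. Almost surely $X_t=X_{t-}\notin(a,b)$ on this subset. Taking one-sided limits gives $X_t,X_{t-}\notin(a,b)$ on all of $S$.

\emph{Step 2: the strong Markov property.} The map $(s,t,x)\mapsto h_{s,t}(x)$ is continuous on the Borel set $\{s\le t,\ x\in\supp\mu_s\}$. Indeed, if $(s_n,t_n)\to(s,t)$, continuity in probability shows that any locally uniform limit of $h_{s_n,t_n}$ is a version of $\E[h(X_t)|X_s=\cdot\,]$. By Step 1, the martingale $s\mapsto h_{s,t}(X_s)$ is right-continuous. Optional sampling and a monotone class argument give the strong Markov property.

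\emph{Step 3: quasi-left-continuity.} We work in the filtration enlarged by an independent copy $X'$, in which the martingales of Step 2 remain martingales. Let $\tau_n\uparrow\tau\le1$ be stopping times, $Y:=\lim_nX_{\tau_n}$ and $\mathcal G:=\bigvee_n\Fc_{\tau_n}$. Steps 1 and 2 give $\E[h(X_t)|\mathcal G]=h_{\tau,t}(Y)$ on $\{\tau\le t\}$. Replace $t$ by the upper dyadic approximations of $\tau$, which are $\mathcal G$-measurable. In the limit, $\E[h(X_\tau)|\mathcal G]=h(Y)$ for all $h$. So $X_\tau=Y$.

\emph{Step 4: no jump passes over mass.} We show that almost surely, for all $t$, $\mu_t$ does not charge the open interval between $X_{t-}$ and $X_t$. Suppose that an upward jump violates this. Then there are rationals $a<b<c<d$ and $p<p'$ with $X_{t-}<a$, $X_t>d$, and
$$F_r(b)<p<p'<F_r(c)$$
for all $r$ in a neighbourhood of $t$ with rational endpoints.

Fix such rational data and partition the time interval. For $x\in[a,b]$ and $y\in[c,d]$,
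$$\P[X_{t_{i-1}}<a,\ X_{t_i}>d]\le M_i(F_{i-1}(x),F_i(y)).$$
Integrate in $x$ and $y$ and use Lemma \ref{lem:E}(v) and (ii). This gives
$$(b-a)(d-c)\sum_i\P[X_{t_{i-1}}<a,\ X_{t_i}>d]\le\frac2{(p'-p)^2}\,\max_i\E|X_{t_i}-X_{t_{i-1}}|\,\sum_i\lambda_i .$$
Since $D\le\Gamma$, the sum $\sum_i\lambda_i$ is bounded. So the right side vanishes with the mesh, and Fatou's lemma excludes the jump. Downward jumps are treated symmetrically. If all supports are intervals, Step 1 now shows that there are no jumps.

\emph{Step 5: no crossing without touching.} On $\{X_s<X'_s\}$, let $\tau:=\inf\{r>s:X_r\ge X'_r\}$ and suppose that $X_\tau>X'_\tau$. Independent processes without fixed jumps do not jump together. By Step 4 and independence, neither copy jumps strictly over the other. Hence $X_{\tau-}=X'_{\tau-}$.

On this event the times $\tau_n:=\inf\{r\ge s:X'_r-X_r<1/n\}\wedge1$ are strictly smaller than $\tau$. So $0<X'_{\tau_n}-X_{\tau_n}\le1/n$. By Step 3 the copies are equal at $\lim_n\tau_n\le\tau$. This limit must then be $\tau$, which contradicts $X_\tau>X'_\tau$.
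\end{proof}

\end{document}
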